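# Tight Degree Bounds for LMI Connectedness Tests under Nonnegative Quadratic Communication Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*— Robust formation control relies on a proof that the communication network is connected for every value of its uncertain parameters. Han and Panagou obtain such a proof from Linear Matrix Inequalities (LMIs) built on a parameter-dependent quadratic Lyapunov function. This paper determines the polynomial degree that their test needs when the weights have degree at most two and are nonnegative on a ball of parameters. For $N$ agents, condition number at most $\kappa$, and any fixed number $r\ge2$ of parameters, the worst-case degree is $\Theta(\min\{N,\sqrt\kappa\})$. Lyapunov functions of degree $2q$ in the state are considered next. If nonnegativity and connectedness hold on all of $\mathbb R^r$, there is an exact threshold for fixed $r$ and $q$: the worst-case degree in the parameters is $\Theta(N)$ when $2q\le r$, and two when $2q>r$. Two examples illustrate the bounds.

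## I. INTRODUCTION

Agents can reach a formation only if information can travel between them. When the strength of each link depends on unknown physical parameters, connectedness has to be verified for a continuum of networks. Robustness margins for perturbed weights are available through effective resistances [2]. For weights that are polynomials in the parameters, Han and Panagou [1] search for a Lyapunov matrix and sum-of-squares (SOS) multipliers by solving an LMI, whose feasibility is a hypothesis of their formation theorems. The user chooses the degrees of these polynomials, and the degrees determine the size of the LMI. How large they must be is not addressed in [1].

Earlier results on degrees are of two kinds. The first kind gives *sufficient* degrees. A matrix polynomial that is positive definite on a ball has an SOS certificate of some degree [3]. On the sphere, Fang and Fawzi [4] show that degree $2k$ certifies positivity up to a relative error $O(k^{-2})$, whatever the size of the matrix. The second kind gives *necessary* degrees for scalar polynomials. Stengle [5] uses a degenerate description of an interval, and Baldi and Slot [6] obtain an error $\Omega(k^{-8})$ on the cube. Grigoriev [7] proves that the knapsack problem needs degree linear in the number of Boolean variables.

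These lower bounds do not cover a network with few parameters, a ball as uncertainty set, and nonnegative quadratic weights. In that setting every single link and every single cut has a certificate of degree two, so any difficulty must come from the network. The contributions of this paper, all for such weights, are:

- Explicit planar networks with two parameters are constructed on which the test of [1] needs degree linear in $N$, for every choice of Lyapunov matrix (Section III.A).
- Matching upper bounds give the worst-case degree $\Theta(\min\{N,\sqrt\kappa\})$ for fixed $r\ge2$. In particular, an error bound $O(k^{-2})$ that is uniform in the matrix size cannot be improved, even for quadratic matrices on the disc (Section III.B).
- A fixed Lyapunov function of degree $2r+2$ in the state always reduces the degree in the parameters to two. If nonnegativity and connectedness hold on all of $\mathbb R^r$, any even state degree above $r$ does so, and no smaller one does (Section III.C).

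The lower bounds rest on Grigoriev's theorem, and transferring SOS lower bounds by substitution is a standard method [8]. The new step is to store linearly many Boolean variables in the states of the agents while the number of parameters stays fixed. The upper bound in terms of $\kappa$ adapts the argument of [4].

## II. PRELIMINARIES

Notations: $\|\cdot\|$: Euclidean or spectral norm; $1_N$: all-ones vector; $A\le B$: $B-A$ is positive semidefinite; $\theta^\alpha$, $x^\beta$: monomials of degrees $|\alpha|$, $|\beta|$. A polynomial in $(\theta,x)$ has *type* $(q,k)$ if it is homogeneous of degree $q$ in $x$ and has degree at most $k$ in $\theta$.

### A. Model Formulation

A network has $N\ge2$ agents and undirected edges $e$ with weights $G_e(\theta)$. The uncertain vector lies in

$$\Omega=\{\theta\in\mathbb R^r:\ s(\theta)\ge0\},\qquad s(\theta)=1-\|\theta\|^2 .$$

Let $L(\theta)$ be the Laplacian matrix. Following [1], fix $M\in\mathbb R^{N\times(N-1)}$ with image $\ker(1_N^T)$ and put $\widehat L=M^TLM$. Orient each edge $e=(i,j)$, and write $\eta_e=b_e^Tx=(Mx)_j-(Mx)_i$ for $x\in\mathbb R^{N-1}$. Then

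$$\widehat L=\sum_eG_e\,b_eb_e^T,\qquad W:=x^T\widehat Lx=\sum_eG_e\,\eta_e^2. \tag{1}$$

The forms $\eta_e$ of any connected spanning subgraph span all linear forms in $x$.

The network is *connected at* $\theta$ if its edges of positive weight connect all agents. It has *condition number at most* $\kappa$ if some constant positive definite matrix $L_0$ satisfies $L_0\le\widehat L(\theta)\le\kappa L_0$ on $\Omega$. This property does not depend on $M$.

### B. Problem Formulation

Let $\mathcal Q_{q,k}$ be the convex cone of polynomials $\sigma_0+s\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of polynomials of types $(q,k)$ and $(q,k-1)$, respectively.

*Definition 1:* For $q,k\ge1$, a *$(q,k)$-certificate* consists of a polynomial $V$ of type $(2q,2k-2)$ and a constant $c>0$ such that

$$(\nabla_xV)^T\widehat L(\theta)x-c\|x\|^{2q}\in\mathcal Q_{q,k}. \tag{2}$$

We call $k$ its *order*, so its degree in the parameters is at most $2k$. □

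A certificate shows that $\widehat L$ is nonsingular on $\Omega$, which for nonnegative weights means connectedness. The case $q>1$ corresponds to homogeneous polynomial Lyapunov functions [9]. We do not require $V$ to be positive, which only strengthens the lower bounds. All upper bounds use $V=\|x\|^{2q}$.

*Remark 1:* Suppose that the SOS condition of [1, Lemma 3], or the LMI test of [1, Theorem 1], succeeds with a Lyapunov matrix $P(\theta)$ and a multiplier of degrees at most $2k-2$. Then $V=x^TP(\theta)x$ gives a $(1,k)$-certificate. Conversely, a $(1,k)$-certificate with $V=\|x\|^2$ makes both tests succeed with constant $P$. The strict Gram-matrix margin in the LMI is available because $1-\theta^{2\alpha}\in\mathcal Q_{0,k}$ for $|\alpha|\le k$. The main block of that LMI has dimension $(N-1)\binom{r+k}{r}$. □

*Problem 1:* Given $N$, $r$ and $q$, find the least order at which every admissible network has a certificate. □

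Two classes of admissible networks are considered, the second contained in the first:

- Assumption 1: Every weight has degree at most two. At each $\theta\in\Omega$, all weights are nonnegative and the network is connected.
- Assumption 2: The same holds at each $\theta\in\mathbb R^r$.

## III. MAIN RESULTS

We first construct networks with no certificate of low order. We then show that they are the worst case up to constant factors, and finally determine when a higher state degree removes the obstruction.

### A. Networks that Require a High Order

Fix $r\ge2$ and $n\ge1$. Put $\nu=(r+1)n$ and $\rho=\lfloor\nu/2\rfloor+\frac12$, and define

$$z_a=\frac n2\big(1+\sqrt r\,\theta_a\big)\quad(a=1,\dots,r),\qquad z_0=\rho-\sum_{a=1}^rz_a. \tag{3}$$

The network $\mathcal H_{r,n}$ has two hubs $o,o'$ joined by $r+1$ internally disjoint paths. Path $a\in\{0,\dots,r\}$ visits $v_{a,0}=o,\ v_{a,1},\dots,v_{a,n},\ v_{a,n+1}=o'$. Its edge from $v_{a,j}$ to $v_{a,j+1}$ has weight

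$$G_{a,j}(\theta)=\frac{(z_a-j)^2}{n^2},\qquad j=0,\dots,n. \tag{4}$$

There are $\nu+2$ agents. A larger $N$ is reached by *padding*, that is, by attaching further agents to $o$ with edges of weight one.

These networks satisfy Assumption 2. Indeed, at most one weight vanishes on each path. Since $\sum_az_a=\rho$ is not an integer, some path has no vanishing weight.

Every real function on $\{0,1\}^\nu$ is a unique multilinear polynomial, which defines its degree. We use the following result of Grigoriev [7]. A second proof, through a decomposition due to Blekherman, is given in [10].

*Lemma 1 (Grigoriev):* Let $\rho=\lfloor\nu/2\rfloor+\frac12$. Define a linear functional $\Lambda$ on the functions of $y\in\{0,1\}^\nu$ by

$$\Lambda\Big(\prod_{i\in A}y_i\Big)=\binom{\rho}{|A|}\Big/\binom{\nu}{|A|}.$$

Then $\Lambda(1)=1$, and

1) $\Lambda\big((\rho-\sum_iy_i)f\big)=0$ whenever $\deg f\le\nu-1$;
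2) $\Lambda(f^2)\ge0$ whenever $\deg f\le\nu/2$. □

*Theorem 1:* Every $(q,k)$-certificate for $\mathcal H_{r,n}$, padded or not, satisfies

$$k>\frac{(r+1-2q)\,n}{2}. \tag{5}$$

*Proof:* Suppose that (2) holds with $qn+k\le\nu/2$. We substitute functions of $y$ for $\theta$ and $x$, and then apply $\Lambda$.

Split the $\nu$ variables into blocks $B_0,\dots,B_r$ of size $n$, and let $S_a=\sum_{i\in B_a}y_i$. For $a\ge1$, set

$$\theta_a=\frac{2S_a/n-1}{\sqrt r},$$

so that $z_a=S_a$. Give agent $v_{a,j}$ the value $\mathbf 1[S_a<j]$, and give padding agents the value zero. This is consistent at the hubs: $o$ receives $0$ and $o'$ receives $1$. Define $x$ by requiring $Mx$ to be this vector of values minus its mean. Then

$$\eta_{a,j}=\mathbf 1[S_a=j],$$

and $\eta_e=0$ on padding edges.

The value of each agent depends on one block only, so each coordinate of $x$ has degree at most $n$ in $y$. Hence a polynomial of type $(q,k)$ becomes a function of degree at most $qn+k\le\nu/2$. We now evaluate the three parts of (2).

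First, on the cube,

$$s(\theta)=\frac4{rn^2}\sum_{a=1}^rS_a(n-S_a)=\frac4{rn^2}\sum_{a=1}^r\ \sum_{\{i,i'\}\subset B_a}(y_i-y_{i'})^2 .$$

Thus every member of $\mathcal Q_{q,k}$ becomes a sum of squares of functions of degree at most $\nu/2$, and $\Lambda$ is nonnegative on it.

Second, by (1),

$$(\nabla_xV)^T\widehat Lx=\sum_eG_e\eta_e\,b_e^T\nabla_xV .$$

The product $G_e\eta_e$ vanishes identically on padding edges and on the paths $a\ge1$. On path $0$ we have $z_0-j=(\rho-\sum_iy_i)+(S_0-j)$, and therefore

$$G_{0,j}\,\eta_{0,j}=n^{-2}\Big(\rho-\sum_iy_i\Big)^2\eta_{0,j}.$$

The corresponding summand is $\rho-\sum_iy_i$ times a function of degree at most

$$1+n+(2q-1)n+(2k-2)=2(qn+k)-1\le\nu-1 .$$

By Lemma 1, $\Lambda\big((\nabla_xV)^T\widehat Lx\big)=0$.

Third, let $h(x)=(Mx)_{o'}-(Mx)_o$, which becomes the constant $1$. For small $c'>0$, the form $\|x\|^2-c'h^2$ is a sum of squares of linear forms. Hence $\|x\|^{2q}-(c'h^2)^q\in\mathcal Q_{q,k}$, and $\Lambda(\|x\|^{2q})\ge(c')^q$.

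Applying $\Lambda$ to (2) gives $-c(c')^q\ge0$, a contradiction. □

*Remark 2:* The ball is not essential to Theorem 1. Let the uncertainty set be given by finitely many polynomials $s_i$ that are all positive at some point, with each SOS multiple of $s_i$ having degree at most $2k$ in $\theta$. Move that point to the origin and replace $\sqrt r$ in (3) by a large constant. After substitution, $s_i$ is a polynomial in the signs $2y_l-1$ whose constant term exceeds the sum of the absolute values of its other coefficients. Products $\chi,\chi'$ of signs satisfy $1\pm\chi\chi'=\frac12(\chi\pm\chi')^2$. So $s_i$ is a sum of squares of functions of degree at most $\lceil\deg(s_i)/2\rceil$, and the proof is unchanged. □

The obstruction does not require an exponentially small connectivity margin.

*Lemma 2:* The network $\mathcal H_{2,n}$, padded or not, has condition number at most $688n^2$.

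*Proof:* On the unit disc, $|z_a-n/2|\le n+\frac12$ for $a=0,1,2$. Hence all weights are at most $4$, and $W\le4\sum_e\eta_e^2$.

Fix $\theta$. On each path, choose an edge of least weight and call it weak. Every other edge of the network has weight at least $1/(4n^2)$, so those edges contribute at most $4n^2W$ to $\sum_e\eta_e^2$. On one path, the resistances $1/G_e$ of the edges that are not weak sum to at most

$$n^2\sum_{j\in\mathbb Z}\big(j+\tfrac12\big)^{-2}=\pi^2n^2 .$$

Since $z_0+z_1+z_2\in\mathbb Z+\frac12$, some $z_a$ is at distance at least $1/6$ from $\mathbb Z$. That whole path has resistance at most $(\pi^2+36)n^2$. The ends of each weak edge are therefore joined by a route of resistance at most $(2\pi^2+36)n^2\le56n^2$. By Cauchy–Schwarz, $\eta_e^2\le56n^2W$ for each of the three weak edges. Altogether,

$$\frac1{172n^2}\sum_e\eta_e^2\le W\le4\sum_e\eta_e^2. \qquad\square$$

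### B. The Order Needed by Quadratic Lyapunov Functions

For $f,g\in\mathcal Q_{q,k}$, write $f\lesssim g$ if $Cg-f\in\mathcal Q_{q,k}$ for some $C>0$. The constant may depend on the network. To obtain a certificate with $V=\|x\|^{2q}$, it suffices to prove

$$\|x\|^{2q}\lesssim\|x\|^{2q-2}W\quad\text{in }\mathcal Q_{q,k}. \tag{6}$$

*Lemma 3:* The following rules hold.

1) $\mathcal Q_{q,k}\subset\mathcal Q_{q,k+1}$ and $\mathcal Q_{q,k}\,\mathcal Q_{q',k'}\subset\mathcal Q_{q+q',k+k'}$. Relations $\lesssim$ can be chained, added and multiplied.
2) If $g(\theta)$ has degree at most two and is nonnegative on $\Omega$, then $g\in\mathcal Q_{0,1}$ and $g\lesssim1$. If $g$ is positive on $\Omega$, then also $1\lesssim g$.
3) If $m$ lies in the linear span of polynomials $m_i$ of one type, then $m^2\lesssim\sum_im_i^2$. In particular, $m^2\lesssim\|x\|^{2q}$ for every form $m(x)$ of degree $q$.

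*Proof:* For 1), note that $s^2$ is a square and that
$$CC'gg'-ff'=C'g'(Cg-f)+f(C'g'-f').$$

For 2), the S-lemma [11] gives $\gamma\ge0$ such that $g-\gamma s$ is nonnegative on $\mathbb R^r$, hence a sum of squares of affine functions. Apply this also to $C-g$ and, when $g$ is positive, to $Cg-1$, with $C$ large.

For 3), use Lagrange's identity and the fact that $\|x\|^{2q}$ is a positive combination of the squares of all monomials of degree $q$. □

Under Assumption 1 we may therefore write

$$G_e=\sum_i\ell_{e,i}^2+\gamma_es,\qquad\gamma_e\ge0, \tag{7}$$

with affine functions $\ell_{e,i}$. Under Assumption 2 we take $\gamma_e=0$. Let $U_e$ be the linear span of the $\ell_{e,i}$, and let $Z_e\subset\mathbb R^r$ be their common zero set. Note that $G_e\eta_e^2\lesssim W$, and that $\ell^2\lesssim G_e$ for $\ell\in U_e$.

*Lemma 4:* Let Assumption 1 hold. Suppose that $\|x\|^{2q}$ is a finite sum of terms $\ell\,\eta_e\,\theta^\alpha x^\beta$ with $\ell\in U_e$, $|\alpha|\le2k-1$ and $|\beta|=2q-1$. Then (6) holds.

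*Proof:* Factor term $t$ as $f_tg_t$, where $f_t=\ell\eta_e\theta^{\alpha'}x^{\beta'}$ and $g_t=\theta^{\alpha''}x^{\beta''}$ both have type $(q,k)$. By Lemma 3, $\sum f_t^2\lesssim\|x\|^{2q-2}W$, and $C\|x\|^{2q}-\sum g_t^2\in\mathcal Q_{q,k}$ for some $C>0$. The claim follows from

$$C^2\sum f_t^2-C\|x\|^{2q}=\sum(Cf_t-g_t)^2+\Big(C\|x\|^{2q}-\sum g_t^2\Big). \qquad\square$$

*Theorem 2:* Under Assumption 1, a $(1,k)$-certificate with $V=\|x\|^2$ exists in each of the following cases:

1) $k\ge N-1$;
2) $k\ge\lfloor N/2\rfloor$, and Assumption 2 holds;
3) $k\ge C_r\sqrt\kappa$, where the condition number is at most $\kappa$ and $C_r$ depends only on $r$.

*Proof:* For a tree $T$ containing agent $1$, let $\partial T$ be the set of edges with exactly one end in $T$.

1) Put $G_T=\prod_{e\in T}G_e$. We prove $G_T\|x\|^2\lesssim W$ in $\mathcal Q_{1,N-1}$ by downward induction on the size of $T$. If $T$ is spanning, then $\|x\|^2\lesssim\sum_{e\in T}\eta_e^2$, and $G_T\lesssim G_e$ for $e\in T$. Hence
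$$G_T\|x\|^2\lesssim\sum_{e\in T}G_e\eta_e^2\lesssim W.$$
Otherwise $\sum_{e\in\partial T}G_e$ is positive on $\Omega$, so
$$G_T\|x\|^2\lesssim\sum_{e\in\partial T}G_{T\cup\{e\}}\|x\|^2\lesssim W .$$
The tree without edges gives (6).

2) If $T$ is not spanning, the affine subspaces $Z_e$ with $e\in\partial T$ have empty intersection. By linear algebra, $1=\sum_{e\in\partial T}\ell_e$ for some $\ell_e\in U_e$. Starting from the tree without edges and expanding repeatedly, we write $1$ as a sum of products $\prod_{e\in T}\ell_e$, each taken over a spanning tree.

Multiply by $\|x\|^2$. In the product belonging to $T$, substitute $\|x\|^2=\sum_{e\in T}\eta_em_e(x)$ with linear forms $m_e$. Each resulting term is $\ell_e\eta_e$ times a polynomial of type $(1,N-2)$. Since $N-2\le2k-1$, Lemma 4 applies.

3) We use the kernel method of [4]. Let $F=L_0^{-1/2}\widehat LL_0^{-1/2}-\frac12I$, viewed as a function of $\omega=(\theta,t)$ on the unit sphere of $\mathbb R^{r+1}$. Then $\frac12I\le F\le\kappa I$. Its spherical harmonic components $F_0,F_1,F_2$ are its mean, its odd part, and its even part minus its mean. Each has norm at most $\kappa$.

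Let $p$ be a univariate polynomial of degree at most $k$ with $\int p(\omega^T\omega')^2d\omega'=1$. By the Funk–Hecke formula, integration against this kernel multiplies $F_j$ by $\lambda_j$, where $\lambda_0=1$ and, with $u=\omega^T\omega'$,

$$1-\lambda_1=\int(1-u)p(u)^2d\omega',$$
$$1-\lambda_2=\frac{r+1}r\int(1-u^2)p(u)^2d\omega'\le4(1-\lambda_1).$$

The largest attainable $\lambda_1$ is the largest zero of the orthogonal polynomial of degree $k+1$ for the weight $(1-u^2)^{(r-2)/2}$. This zero is $1-O_r(k^{-2})$ [12]. So $k\ge C_r\sqrt\kappa$ allows $1-\lambda_1\le1/(20\kappa)$.

For this choice, $\widetilde F=\sum_jF_j/\lambda_j$ differs from $F$ by at most $\frac1{19}+\frac14<\frac12$ in norm. Thus $\widetilde F\ge0$ on the sphere, and

$$F(\omega)=\int p(\omega^T\omega')^2\,\widetilde F(\omega')\,d\omega' .$$

Using $t^2=s$, write $p(\omega^T\omega')=A_{\omega'}(\theta)+tB_{\omega'}(\theta)$, with degrees at most $k$ and $k-1$. Averaging over $\pm t$ gives $F=\int(A_{\omega'}^2+sB_{\omega'}^2)\widetilde F(\omega')\,d\omega'$ on $\Omega$, and hence identically. Both resulting Gram matrices are positive semidefinite. Therefore $W-\frac12x^TL_0x\in\mathcal Q_{1,k}$, which gives (6). □

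*Corollary 1:* Let $r\ge2$, $N\ge2$ and $\kappa\ge1$. Let $k^*$ be the least order at which every $N$-agent network satisfying Assumption 1, with condition number at most $\kappa$, has a certificate with $q=1$. Then

$$\min\Big\{\frac{N-2}6,\ \frac{\sqrt\kappa}{54}\Big\}\le k^*\le\min\big\{N-1,\ \lceil C_r\sqrt\kappa\,\rceil\big\}.$$

*Proof:* Theorem 2 gives the upper bound. For the lower bound, let $n=\lfloor\min\{(N-2)/3,\sqrt\kappa/27\}\rfloor$. It suffices to show $k^*\ge(n+1)/2$, which is trivial if $n=0$.

Otherwise, pad $\mathcal H_{2,n}$ to $N$ agents and let its weights ignore $\theta_3,\dots,\theta_r$. By Lemma 2 it is admissible. Setting those parameters to zero turns any certificate into one on the disc, so Theorem 1 gives $k^*>n/2$. □

Thus a parameter-dependent Lyapunov matrix saves at most a constant factor in the worst case over $P=I$. The construction also has a consequence that does not mention networks.

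*Corollary 2:* For every $k\ge1$ there is a symmetric matrix polynomial $F(\theta_1,\theta_2)$, of degree two and size $6k+1$, such that $0\le F\le I$ on the unit disc and

$$x^T(F+\varepsilon I)x\notin\mathcal Q_{1,k}\qquad\text{for all }\varepsilon<\frac1{2752\,k^2}.$$

*Proof:* Take $\mathcal H_{2,2k}$, with $\kappa=2752k^2$ and $L_0$ from Lemma 2. Put $F=\kappa^{-1}(L_0^{-1/2}\widehat LL_0^{-1/2}-I)$. Membership for some $\varepsilon<1/\kappa$ would give $W-(1-\kappa\varepsilon)x^TL_0x\in\mathcal Q_{1,k}$, contradicting Theorem 1. □

### C. Trading the Order for the State Degree

The proofs above grow a tree for $N-1$ steps, multiplying by a function of $\theta$ at each step. One can instead shrink a subspace of parameters for $r+1$ steps, multiplying by a function of $x$ at each step. For a list $J$ of edges, put $\eta_J=\prod_{e\in J}\eta_e$ and $Z_J=\bigcap_{e\in J}Z_e$.

*Lemma 5:* Under Assumption 1, the forms of degree $r+1$ in $x$ are spanned by products $\eta_J$ for which the weights $G_e$, $e\in J$, have no common zero in $\Omega$. Under Assumption 2, the same holds with $\mathbb R^r$ in place of $\Omega$.

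*Proof:* Call $J$ finished if its weights have no common zero in the set concerned. We show by induction on $j$ that the forms of degree $j$ are spanned by products $\eta_J$ where $J$ is finished or $\dim Z_J\le r-j$. Here $\dim\emptyset=-1$. The case $j=0$ is trivial. The case $j=r+1$ is the lemma, since common zeros lie in $Z_J$ by (7).

A finished list stays finished when any edge is appended. If $J$ is not finished, choose a common zero $p$. Under Assumption 1, when $\dim Z_J\ge1$, choose it with $s(p)=0$. This is possible: an interior common zero forces $\gamma_e=0$ for all $e\in J$, and then every point where $Z_J$ meets the unit sphere is a common zero.

The network is connected at $p$, so the forms $\eta_e$ with $G_e(p)>0$ span all linear forms. It remains to check the lists obtained by appending such an edge. If $Z_J=\{p\}$, the new list is finished. Otherwise $\gamma_es(p)=0$, so $p\notin Z_e$ by (7), and $\dim(Z_J\cap Z_e)<\dim Z_J$. □

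*Theorem 3:* A $(q,1)$-certificate with $V=\|x\|^{2q}$ exists in each of the following cases:

1) Assumption 1 holds and $q\ge r+1$;
2) Assumption 2 holds and $2q\ge r+1$.

*Proof:* 1) Relation (6) can be multiplied by $\|x\|^2$, so take $q=r+1$. For each list $J$ in Lemma 5, $\sum_{e\in J}G_e$ is positive on $\Omega$. Hence

$$\eta_J^2\lesssim\sum_{e\in J}G_e\eta_J^2\lesssim\|x\|^{2r}W\quad\text{in }\mathcal Q_{r+1,1}.$$

These products span the forms of degree $r+1$, so Lemma 3 gives $\|x\|^{2r+2}\lesssim\sum_J\eta_J^2$. This proves (6).

2) Each list in Lemma 5 now has $Z_J=\emptyset$. Thus $1=\sum_{e\in J}\ell_e$ with $\ell_e\in U_e$, and

$$\eta_J=\sum_{e\in J}\ell_e\eta_e\,\eta_{J\setminus e}. \tag{8}$$

Since $2q\ge r+1$, the form $\|x\|^{2q}$ is a sum of such products $\eta_J$ multiplied by forms of degree $2q-r-1$. After substituting (8), Lemma 4 applies with $k=1$ and $\alpha=0$. □

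*Corollary 3:* Let $k^*$ be the least order at which every $N$-agent network with $r$ parameters satisfying Assumption 2 has a certificate of state degree $2q$. If $2q>r$, then $k^*=1$. If $2q\le r$, then

$$\frac{r+1-2q}2\Big\lfloor\frac{N-2}{r+1}\Big\rfloor<k^*\le\Big\lfloor\frac N2\Big\rfloor .$$

In particular, for $q=1$ and $r=N-3\ge2$, the order $k^*$ is $\lfloor N/2\rfloor-1$ or $\lfloor N/2\rfloor$.

*Proof:* The first claim is Theorem 3. The lower bound is Theorem 1 with $n=\lfloor(N-2)/(r+1)\rfloor$, and is trivial if $n=0$. For the upper bound, multiply the relation obtained in part 2) of Theorem 2 by $\|x\|^{2q-2}$. □

## IV. EXAMPLES

The conclusions in both examples follow from the theorems and involve no numerical computation.

### A. Example 1: An 8-Agent Case

The network $\mathcal H_{2,2}$ has three paths of three edges, with weights $(z_a-j)^2/4$ for $j=0,1,2$, where

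$$z_1=1+\sqrt2\,\theta_1,\qquad z_2=1+\sqrt2\,\theta_2,\qquad z_0=\tfrac72-z_1-z_2 .$$

It is connected for every $\theta\in\mathbb R^2$. By Theorem 1, the test of [1] on the unit disc fails for every constant Lyapunov matrix and constant multiplier. By Theorem 3, $V=\|x\|^4$ succeeds at order one.

### B. Example 2: A 50-Agent Case

The network $\mathcal H_{3,12}$ has 50 agents and three parameters, the same numbers as the larger example of [1]. At order one, the main LMI block has dimension $196$. Theorem 1 shows that the test cannot succeed below order $13$, where the dimension is $49\binom{16}3=27{,}440$. Theorem 3 gives a certificate with $V=\|x\|^4$ whose main block has dimension $4\binom{50}2=4{,}900$.

## V. CONCLUSION AND DISCUSSION

For nonnegative quadratic weights on a ball, the connectedness test of [1] is exact at order $N-1$. An order proportional to $N$ is necessary as soon as there are two parameters. For fixed $r\ge2$, the main LMI block therefore has worst-case dimension $\Theta(N^{r+1})$. Under Assumption 2, raising the state degree just above $r$ brings the order down to one and the dimension to $O(N^{\lceil(r+1)/2\rceil})$. The lower bounds concern certificates of the form (2), and do not assert that connectedness is hard to decide by other means.

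Two questions are left open. Under Assumption 1 alone, the worst-case order is not determined for $r/2<q\le r$. The best constant in the linear bound for fixed $r$ is also unknown.
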